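# Unmatched Preconditioning Makes Total Variation Tomography Spatially Adaptive

Claude

*Autonomous unpublished manuscript*

## Abstract

When only the gradient step of the proximal gradient algorithm (PGA) is preconditioned, the preconditioner changes the reconstructed image. We study how to choose it for total variation (TV) reconstruction, in the continuous model of planar tomography with all angles observed and Gaussian noise of level at most $\sigma$. We use the square root of the ramp filter and a TV weight that depends on $\sigma$ only. With high probability, for every image and at almost every point, the error is then within a factor $O(\log(1/\sigma))$ of the best trade-off between the local oscillation of the image and the noise of filtered backprojection. Minimax rates follow, up to logarithms, in the uniform norm on Hölder classes of order at most one, and in every $L^q$ norm, $1\le q<\infty$, on bounded images of bounded variation. Conversely, a regular radial filter with such a guarantee must be close to a multiple of the square root of the ramp on an explicit frequency band. The matched algorithm and the full ramp filter both lose a power of $\sigma$. The proof rests on a local maximum estimate for TV minimization with a nonlocal data term.

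**Index Terms:** Computed tomography, oracle inequalities, preconditioning, proximal methods, spatial adaptation, total variation.

## I. Introduction

Total variation [2] is a standard regularizer in Computed Tomography (CT) [3]. The resulting problems are often solved by PGA, with a filter applied to the residual to save iterations, as in iterative filtered backprojection (FBP) [4]. Savanier, Chouzenoux, Pesquet, and Riddell [1] described such schemes as unmatched preconditioning. They gave conditions for convergence and bounded the distance from the limit to the penalized least-squares solution. In their experiment, however, the unmatched limit was closer to the phantom than that solution. This suggests choosing the preconditioner for the accuracy of the image.

A demanding standard of accuracy is spatial adaptation [5]. One reconstruction should average over long distances where the object is flat and retain its resolution near small structures, without knowing where these are. Local bandwidth selection and wavelet thresholding were designed for this purpose [6], [7]. For TV in noisy tomography, the available rates concern global losses [8]–[10]. Near-optimality in all $L^q$ norms was reached in [8] by replacing the quadratic data term with a family of multiscale constraints. We know of no pointwise rate for TV reconstruction from Radon data. The obstacle is that the data term is nonlocal, so the comparison principle and the decoupling of level sets used in denoising are unavailable.

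This work shows that a single filter in the gradient step makes TV reconstruction spatially adaptive. We prove

- (*i*) a deterministic pointwise error bound for the fixed points of unmatched PGA, for a class of filters and without any source condition;
- (*ii*) a pointwise oracle inequality for the square root of the ramp filter, which also holds under an explicit stopping rule;
- (*iii*) a converse showing that this filter is essentially forced among regular radial filters.

Section II sets out the model and the algorithm. Section III contains the three results, Section IV derives reconstruction rates, and Section V discusses their scope. Appendix A reviews earlier work, and Appendix B proves the pointwise bound.

## II. Proximal gradient algorithm

*a) Notation:* $B(z,t)$ is the open disk of center $z\in\mathbb R^2$ and radius $t$, and $B_t=B(0,t)$. The $L^p$ norm is $\|\cdot\|_p$. We write $a\lesssim b$ when $a\le Cb$ for a constant $C$. The isotropic total variation is $\mathrm{TV}(v)=|Dv|(\mathbb R^2)$. We use standard properties of functions of bounded variation [11], including the Sobolev inequality
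$$\|v\|_2\le \tfrac12\mathrm{TV}(v),\qquad v\in L^2(\mathbb R^2).\tag{1}$$
The local oscillation of an image $x$ is
$$\operatorname{osc}_t x(z)=\sup_{0<r\le t}\Big(\frac1{\pi r^2}\int_{B(z,r)}|x(z')-x(z)|^2dz'\Big)^{1/2}.$$

*b) Model:* The unknown $\overline x\in L^2(\mathbb R^2)$ vanishes outside $B_1$. Its Radon transform $H\overline x(\theta,s)$ is its integral over the line $z\cdot\theta=s$. We equip $\mathbb S^1\times\mathbb R$ with the measure $d\theta\,ds/(4\pi)$. By the Fourier slice theorem [12], $H^*H$ is then the Fourier multiplier $|\omega|^{-1}$. We observe
$$y=H\overline x+b,\qquad \mathbb E\langle b,h\rangle^2\le\sigma^2\|1_{\{|s|\le1\}}h\|_2^2\quad(h\in L^2),\tag{2}$$
where $b$ is centered Gaussian. Thus the sinogram is set to zero on lines that miss the field of view. Equality in (2) defines white noise of level $\sigma$. Ray-dependent variances and noise-free data are also allowed.

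FBP with a smooth averaging kernel of radius $t$ has bias $O(\operatorname{osc}_t\overline x(z))$ and standard deviation $O(\sigma t^{-3/2})$ at $z$. Our benchmark is the bound obtained by an oracle that chooses $t$ separately at each point:
$$\mathcal E_\sigma(z)=\inf_{\sigma\le t\le1}\big(\operatorname{osc}_t\overline x(z)+\sigma t^{-3/2}\big).\tag{3}$$

*c) Unmatched PGA:* We consider Iteration (5) of [1] with the Euclidean metric in the proximity step, unit step size, and no quadratic penalty:
$$x_{n+1}=\operatorname{prox}_{\lambda\mathrm{TV}}\big(x_n-PH^*(Hx_n-y)\big).\tag{4}$$
The preconditioner $P$ has symbol $P(\omega)=|\omega|W(\omega)$, a ramp filter multiplied by a window $W>0$. Set $L=PH^*H$, which has symbol $W$, and $\zeta=PH^*b$. Since $\zeta$ need not be square integrable, (4) means that $x_{n+1}$ minimizes
$$\tfrac12\|x-x_n+L(x_n-\overline x)\|_2^2-\langle\zeta,x\rangle+\lambda\mathrm{TV}(x).$$

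Let $\mathcal V$ be the space of $v\in L^2(\mathbb R^2)$ with $\mathrm{TV}(v)+\langle v,Lv\rangle<\infty$. A fixed point is an element $\widetilde x\in\mathcal V$ such that
$$(\forall v\in\mathcal V)\quad\langle L(\widetilde x-\overline x)-\zeta,v\rangle+\lambda\mathrm{TV}(\widetilde x+v)-\lambda\mathrm{TV}(\widetilde x)\ge0.\tag{5}$$
There is at most one, because $W>0$. We also use (5) as the definition when $W$ is unbounded. The matched case $P=\mathrm{Id}$, which is TV-penalized least squares, corresponds to $W=1/|\omega|$.

Perturbations will be measured in Meyer's dual norm [13],
$$\|\zeta\|_*=\sup\{\langle\zeta,v\rangle: v\in\mathcal V,\ \mathrm{TV}(v)\le1\}.$$

## III. Pointwise accuracy with unmatched metrics

### A. Local behavior of the fixed points

We write $W_t$ for the value of a radial window at $|\omega|=1/t$.

**Definition III.1** A window $W$ is *admissible* if it is positive, radial, nonincreasing in $|\omega|$, smooth outside the origin, $O(1/|\omega|)$ near the origin, and satisfies
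$$|\partial^\gamma W(\omega)|\le A_\gamma W(\omega)|\omega|^{-|\gamma|}\tag{6}$$
for every multi-index $\gamma$. It is *decaying* if, for some $A,\nu>0$,
$$W_r\le A(r/t)^\nu W_t,\qquad 0<r\le t\le1.\tag{7}$$

We record two consequences of (6). First, integrating the bound on $\partial_1\log W$ gives, with $\beta=A_{(1,0)}$,
$$(r/t)^\beta W_t\le W_r\le W_t,\qquad 0<r\le t.\tag{8}$$
Second, fix a real, smooth, radial $\varphi$ supported in $\{1/2\le|\omega|\le2\}$ with $\sum_{t\in2^{\mathbb Z}}\varphi(t\omega)^2=1$ for $\omega\ne0$. Let $\Delta_t$ have symbol $\varphi(t\omega)$. For $|a|\le1$ and $j\in\{1,2\}$,
$$L^a\Delta_t^j\ \text{ is the convolution with }\ W_t^a\,t^{-2}k(\cdot/t),\tag{9}$$
where $k$ is even and stays in a bounded subset of the Schwartz class determined by $(A_\gamma)$. Sums over scales are always dyadic.

**Proposition III.2** *Let $W$ be admissible and decaying, let $\lambda>0$, and set $\tau_t=\lambda/(tW_t)$. Let $\overline x\in L^2$ have compact support, let $\zeta$ be any linear form with $\|\zeta\|_*\le\lambda/2$, and let $\widetilde x$ satisfy (5). Then, for almost every $z\in\mathbb R^2$,*
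$$|\widetilde x(z)-\overline x(z)|\le C\inf_{0<t\le1}\big(\operatorname{osc}_t\overline x(z)+\tau_t\big),\tag{10}$$
*where $C$ depends only on the constants in (6) and (7).*

The proof is in Appendix B. The bound at scale $t$ does not involve the image outside $B(z,t)$, although $L$ is nonlocal. The quantity $\tau_t$ acts as a contrast threshold for details of size $t$, and the preconditioner sets its dependence on $t$.

### B. The square root of the ramp filter

To make $\tau_t$ proportional to the noise term in (3), we choose
$$W^\star(\omega)=(1+|\omega|^2)^{-1/4}(1+\sigma^2|\omega|^2)^{-2}.\tag{11}$$
This window is admissible and decaying, with $\nu=1/2$ and constants independent of $\sigma$. On the band $1\le|\omega|\le1/\sigma$, the symbol $P(\omega)$ is comparable to $|\omega|^{1/2}$, which is the symbol of $(H^*H)^{-1/2}$.

**Proposition III.3** *There is an absolute constant $C_0\ge1$ with the following property. Let $W=W^\star$ and $\sigma\le e^{-6}$. Almost surely, $\zeta=\operatorname{div}V$ for a continuous vector field $V$ vanishing at infinity. With probability at least $1-\sigma$,*
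$$\|\zeta\|_*\le\|V\|_\infty\le C_0\,\sigma\log(1/\sigma),\tag{12}$$
*where $\zeta$ acts on $\mathcal V$ by $\langle\zeta,v\rangle=-\int V\cdot dDv$.*

*Proof.* Put $p=\log(1/\sigma)\ge6$. For $j=0,1,2$, let $a_j$ be the function on $\mathbb R$ whose Fourier transform is
$$-i\operatorname{sgn}(r)\,(i\sigma r)^j\,W^\star(|r|).$$
Plancherel's identity gives $\|a_j\|_2^2\lesssim p$. These transforms have uniformly bounded variation, so $|a_j(u)|\lesssim1/|u|$.

Let $V(z)$ be the pairing of $b$ with $(\theta,s)\mapsto\theta\,a_0(z\cdot\theta-s)$. The slice theorem gives $\operatorname{div}V=\zeta$. For $|\gamma|=j\le2$, we have
$$\mathbb E|\sigma^{j}\partial^\gamma V(z)|^2\lesssim\sigma^2\int_{\mathbb S^1}\!\int_{-1}^1a_j(z\cdot\theta-s)^2\,ds\,d\theta\lesssim\frac{\sigma^2p}{1+|z|}.\tag{13}$$
The last inequality is immediate for $|z|\le2$. For $|z|>2$, split the angles into two sets. Where $|z\cdot\theta|\le3|z|/4$, the change of variable $u=z\cdot\theta$ has Jacobian at least $|z|/2$. Elsewhere, $|z\cdot\theta-s|\ge|z|/4$, and the decay of $a_j$ applies.

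Tile the plane by squares $S$ of side $\sigma$ and centers $z_S$. The embedding of the second-order Sobolev space into continuous functions, Jensen's inequality, and the Gaussian moment bound give
$$\mathbb E\sup_S|V|^p\le(C\sigma p)^p(1+|z_S|)^{-p/2}.$$
Since $\sum_S(1+|z_S|)^{-3}\lesssim\sigma^{-2}=e^{2p}$, we obtain
$$\mathbb E\sum_S\sup_S|V|^p\le(C'\sigma p)^p.$$
The sum is almost surely finite, so $V$ vanishes at infinity. By Markov's inequality, $\|V\|_\infty$ exceeds $eC'\sigma p$ with probability at most $e^{-p}=\sigma$. □

We can now state the main result.

**Theorem III.4** *Consider Model (2) with $\sigma\le e^{-6}$. Take $W=W^\star$ and $\lambda=4C_0\sigma\log(1/\sigma)$. With probability at least $1-\sigma$, the following holds simultaneously for all $\overline x\in L^2$ vanishing outside $B_1$.*

*(i) Iteration (4) has a unique fixed point $\widetilde x$ and converges weakly to it in $L^2$. If $x_0=0$, the test*
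$$\|x_{n+1}-x_n\|_2\le\lambda/2\tag{14}$$
*fails for at most $4\|\overline x\|_2^2/\lambda^2$ indices $n$.*

*(ii) Let $x$ be $\widetilde x$, or any iterate $x_{n+1}$ satisfying (14). For almost every $z\in\mathbb R^2$,*
$$|x(z)-\overline x(z)|\le C\inf_{\sigma\le t\le1}\big(\operatorname{osc}_t\overline x(z)+\lambda t^{-3/2}\big)\le C'\log(1/\sigma)\,\mathcal E_\sigma(z),\tag{15}$$
*where $C$ and $C'$ are absolute constants.*

*Proof.* We work on the event (12), so that $\|\zeta\|_*\le\lambda/4$.

(i) Define $g=\lambda\mathrm{TV}-\langle\zeta,\cdot\rangle$ on $\mathcal V$, and $g=+\infty$ elsewhere. This function is convex and satisfies $g\ge\frac34\lambda\mathrm{TV}$, so it is coercive by (1). It is lower semicontinuous on $L^2$: along a convergent sequence with bounded TV, the gradients converge weakly as measures, and $V$ is continuous and vanishes at infinity.

Hence the strictly convex function
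$$J(x)=\tfrac12\langle x-\overline x,L(x-\overline x)\rangle+g(x)$$
has a unique minimizer, which is characterized by (5). Since $0\le L\le\mathrm{Id}$, Iteration (4) is the forward-backward algorithm for $J$ with a 1-Lipschitz gradient and unit step size. It therefore converges weakly to the minimizer [14, Theorem 3.4].

The descent inequality reads
$$J(x_{n+1})\le J(x_n)-\tfrac12\|x_{n+1}-x_n\|_2^2.$$
Summing it, with $J\ge0$ and $J(0)\le\frac12\|\overline x\|_2^2$, bounds the number of failures of (14).

(ii) The iterate $x_{n+1}$ satisfies (5) with $\zeta$ replaced by
$$\zeta'=\zeta-(\mathrm{Id}-L)(x_{n+1}-x_n).$$
By (1) and (14), $\|\zeta'\|_*\le\lambda/2$. Proposition III.2 thus applies to this iterate as well as to $\widetilde x$. Finally, (11) gives $\tau_t\lesssim\lambda t^{-3/2}$ for $\sigma\le t\le1$. □

### C. Necessity of the square root

Theorem III.4 covers, with the same parameters, noise-free data from any object and white noise with no object. These two cases already constrain the filter.

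**Theorem III.5** *Let $W$ be any admissible window, let $\lambda>0$ be deterministic, let $\sigma\in\,]0,1[$, and let $K\ge1$. Suppose that (5) has a solution with*
$$|\widetilde x-\overline x|\le K\,\mathcal E_\sigma\quad\text{almost everywhere in }\mathbb R^2\tag{16}$$
*in both of the following cases:*

*(a) for $b=0$ and every smooth $\overline x$ supported in $B_1$;*

*(b) with probability at least $1/2$, for $\overline x=0$ and white noise of level $\sigma$.*

*Then, with a constant $C$ depending only on $(A_\gamma)$,*
$$\frac{\lambda}{CK\sigma}\le\frac{P(\omega)}{|\omega|^{1/2}}\le\frac{C\lambda}{\sigma}\qquad\text{whenever}\quad CK^{2/3}\le|\omega|\le\frac1{4\sigma}.\tag{17}$$

*Proof.* Fix an integer $N\ge\beta+1$. Choose $\psi\in C_c^\infty(B_1)$ equal to 1 on $B_{1/2}$, with vanishing moments up to order $N$. Let $\psi_t=\psi(\cdot/t)$, where $4\sigma\le t\le1$. Smoothness and the vanishing moments give
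$$\|\Delta_r\psi_t\|_p\lesssim t^{2/p}\min(r/t,t/r)^N,\qquad p=1,2.$$
Writing $L\psi_t=\sum_r(L\Delta_r)\Delta_r\psi_t$ and using (8) and (9), we get
$$\|L\psi_t\|_p\lesssim W_t\,t^{2/p},\qquad p=1,2.\tag{18}$$

In case (a), take $\overline x=a\psi_t$ with $a=\lambda/\|L\psi_t\|_2$. By (1), $|\langle L\overline x,v\rangle|\le\lambda\mathrm{TV}(v)$ for all $v\in\mathcal V$, so the solution of (5) is $\widetilde x=0$. On $B_{t/4}$ we have $\overline x=a$ and $\operatorname{osc}_{t/4}\overline x=0$. Therefore (16) and (18) give
$$\frac{\lambda}{tW_t}\lesssim a\le8K\sigma t^{-3/2}.$$
Since $P(\omega)/|\omega|^{1/2}=W_tt^{-1/2}$ at $|\omega|=1/t$, this is the lower bound in (17).

In case (b), (16) gives $\|\widetilde x\|_\infty\le K\sigma$. We use (5) only for $v=\pm\psi_t$, for which $\langle\zeta,v\rangle=\langle b,HPv\rangle$. It yields
$$|\langle\zeta,\psi_t\rangle|\le\lambda\mathrm{TV}(\psi_t)+\|\widetilde x\|_\infty\|L\psi_t\|_1\lesssim\lambda t+K\sigma W_tt^2.\tag{19}$$
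The function $H\psi_t$ is supported in $\{|s|\le1\}$. By the Cauchy–Schwarz inequality, the standard deviation of $\langle\zeta,\psi_t\rangle$ is thus at least
$$\sigma\frac{\langle HP\psi_t,H\psi_t\rangle}{\|H\psi_t\|_2}=\sigma\frac{\langle L\psi_t,\psi_t\rangle}{\|H\psi_t\|_2}\gtrsim\sigma\frac{W_tt^2}{t^{3/2}}.$$
Here we used $W\ge W_t$ on $\{|\omega|\le1/t\}$.

A centered Gaussian variable exceeds half its standard deviation in absolute value with probability greater than $1/2$. This event meets the event on which (19) holds, so
$$\sigma W_tt^{1/2}\lesssim\lambda t+K\sigma W_tt^2.$$
When $Kt^{3/2}$ is below a small constant, the last term is absorbed on the left. This gives the upper bound in (17). □

## IV. Consequences for image reconstruction

The estimator of Theorem III.4 uses no information on the image beyond its support. The following bounds all hold for this one estimator.

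**Corollary IV.1** *On the event of Theorem III.4, let $x$ be as in its part (ii).*

*(i) Let $\overline x$ be constant on an open set $U$, and let $t\in[\sigma,1]$. Then $|x(z)-\overline x(z)|\lesssim\lambda t^{-3/2}$ for almost every $z$ with $B(z,t)\subset U$.*

*(ii) Let $\overline x$ be $\alpha$-Hölder on $U$ with constant $a$, where $0<\alpha\le1$. If $t=(\lambda/a)^{2/(2\alpha+3)}$ lies in $[\sigma,1]$, then*
$$|x(z)-\overline x(z)|\lesssim a^{3/(2\alpha+3)}\lambda^{2\alpha/(2\alpha+3)}$$
*for almost every $z$ with $B(z,t)\subset U$.*

*(iii) Suppose that $\|\overline x\|_\infty\le1$, $\mathrm{TV}(\overline x)\le1$, and $\lambda\le1/2$. For $1\le q<\infty$,*
$$\|x-\overline x\|_{L^q(B_1)}\le C_q\lambda^{\vartheta_q},\qquad\vartheta_q=\min\Big(\frac25,\frac2{3q}\Big),$$
*with an additional factor $\log^{3/5}(1/\lambda)$ when $q=5/3$.*

*Proof.* Parts (i) and (ii) follow by inserting the stated $t$ in (15).

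For (iii), let $\mathcal M(z)=\sup_{r>0}|D\overline x|(B(z,r))/r^2$. By the Poincaré–Sobolev inequality, the root mean square deviation of $\overline x$ from its mean on $B(z,r)$ is $O(r\mathcal M(z))$. Summing over dyadic radii gives $\operatorname{osc}_t\overline x(z)\lesssim t\mathcal M(z)$ at Lebesgue points. The maximal inequality gives $|\{\mathcal M>u\}|\lesssim1/u$.

For $\lambda\le\epsilon\le1$, take $t=(\lambda/\epsilon)^{2/3}\in[\sigma,1]$ in (15). We obtain
$$|\{|x-\overline x|>C\epsilon\}|\lesssim t/\epsilon=\lambda^{2/3}\epsilon^{-5/3}.$$
The choice $t=1$ gives $\|x-\overline x\|_\infty\lesssim1$. Hence
$$\int_{B_1}|x-\overline x|^q\le C_q\int_0^1\epsilon^{q-1}\min\big(1,\lambda^{2/3}\epsilon^{-5/3}\big)\,d\epsilon,$$
and evaluating the integral proves the claim. □

*a) Artifacts near edges:* The constant in (i) is independent of the image outside $U$. At distance $t\in[\sigma,1]$ from a dense insert in a flat background, any undershoot is thus $O(\lambda t^{-3/2})$, whatever the shape and contrast of the insert.

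*b) Optimality of the rates:* Consider white noise, and let $t=\sigma^{2/(2\alpha+3)}$. The images $0$ and $ct^\alpha\psi_t$ are uniformly $\alpha$-Hölder, and their sinograms are $O(c\sigma)$ apart in $L^2$. For small $c$, no test reliably distinguishes them. The exponent in (ii) therefore cannot be improved by any estimator.

For bounded images of bounded variation, the minimax $L^q$ risk is at least a constant times $\sigma^{\vartheta_q}$ [8, Theorem 4, with $d=2$ and $\beta=1/2$]. The exponents in (iii) are therefore optimal as well. The upper bound in [8, Theorem 3] is $\sigma^{\vartheta_q}\log(1/\sigma)$, and (iii) has a smaller logarithmic factor for every $q\ne5/3$.

*c) Matched versus unmatched preconditioning:* Theorem III.4 gives (16) with $K=O(\log(1/\sigma))$. For any admissible filter, (17) says that $P(\omega)/|\omega|^{1/2}$ varies by a factor $O(K)$ over a band whose endpoints have ratio $R\asymp(\sigma K^{2/3})^{-1}$.

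For $P=\mathrm{Id}$, and for the ramp with window $(1+\sigma^2|\omega|^2)^{-2}$, this variation is of order $R^{1/2}$. For $P=(H^*H+\kappa\,\mathrm{Id})^{-1}$, the ratio equals $|\omega|^{1/2}/(1+\kappa|\omega|)$, whose variation is at least of order $R^{1/4}$ for every $\kappa>0$. Solving for $K$ gives Table I. If the band is empty, then $K\gtrsim\sigma^{-3/2}$ and the same lower bounds hold.

| Preconditioner | Factor $K$ in (16) |
|---|---|
| Identity (matched) | $\gtrsim\sigma^{-3/8}$ |
| Ramp filter apodized at $1/\sigma$ | $\gtrsim\sigma^{-3/8}$ |
| $(H^*H+\kappa\,\mathrm{Id})^{-1}$, any $\kappa>0$ | $\gtrsim\sigma^{-3/14}$ |
| Square root of the ramp, window (11) | $\lesssim\log(1/\sigma)$ |

TABLE I: Loss with respect to the pointwise oracle, over all images and noise levels at most $\sigma$. The lower bounds hold for every $\lambda$ chosen independently of the image and the data.

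## V. Conclusion

Filtering the residual by the square root of the ramp, while keeping the Euclidean TV proximity step, gives a reconstruction that matches the pointwise oracle bound (3) up to one logarithm. Among admissible windows, this property determines the filter up to a scalar and a logarithmic factor on the band (17).

The analysis concerns complete angular data, continuous images, and the penalized form of TV without further constraints. It does not cover the 60-view experiment of [1]. The benchmark (3) does not exploit smoothness above order one, nor the regularity of edge curves used by curvelets [15].

## Appendix A. Adaptive reconstruction in CT

Oracle inequalities based on a local bandwidth go back to Lepski's method [5], applied to tomography in [6]. The principle that thresholds should follow the noise level at each scale underlies the wavelet-vaguelette decomposition [7], and it motivated (11). Del Álamo and Munk [8] impose such thresholds as constraints on a TV minimizer. Their results cover more operators and dimensions than ours, but are not pointwise. Global rates for TV with a least-squares data term and white noise appear in [9], [10].

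For TV denoising, risk bounds are proved in [16], and elementwise errors are studied in [17]. Proposition III.3 is a tomographic counterpart of the noise estimate in [16]. For general operators and square-integrable noise, level sets converge under a source condition [18]. Boundedness of minimizers is established in [19], with bounds that are uniform in the regularization parameter under a source condition.

Step 4 below is De Giorgi's classical iteration [20]. Its use after a small $L^2$ perturbation of the curvature has been isolated is related to the arguments of [18], [19]. The main additional ingredient is the local estimate of Step 2, which needs no source condition and no bound on the image outside the disk considered.

Benefits of backprojected data terms are analyzed in [21]. For sparse regression, Pathak and Ma [22] show that the Lasso can be polynomially suboptimal on ill-conditioned designs, while thresholded least squares is minimax over their class of designs. Table I expresses a related phenomenon.

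## Appendix B. Proof of Proposition III.2

It suffices to prove the following statement for $0<t\le1$, $z\in\mathbb R^2$, and $\mu\in\mathbb R$:
$$\frac1{\pi t^2}\int_{B(z,t)}|\overline x-\mu|^2\le\tau_t^2\quad\Longrightarrow\quad\|\widetilde x-\mu\|_{L^\infty(B(z,t/8))}\le C\tau_t.\tag{20}$$
Indeed, let $z$ be a Lebesgue point of $\widetilde x$ and $\overline x$, and let $t\le1$ be such that $\operatorname{osc}_t\overline x(z)<\infty$. The function $r\mapsto\tau_r$ is continuous and decreasing, and it tends to infinity as $r\to0$. Choose $r\le t$ with $\tau_r=\operatorname{osc}_t\overline x(z)+\tau_t$. Applying (20) at radius $r$ with $\mu=\overline x(z)$ gives (10).

To prove (20), replace each image $x$ by $x(z+t\,\cdot)/\tau_t$ and the window by $W(\cdot/t)/W_t$. The data term and the TV term in (5) acquire the same factor, $W_t\tau_t^2t^2=\lambda\tau_tt$. Conditions (6) and (7) are preserved. We may therefore assume that
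$$z=0,\qquad t=\lambda=W_1=1,\qquad\|\zeta\|_*\le\tfrac12.$$
From now on, $t$ denotes a variable dyadic scale. Set
$$u=\widetilde x-\mu,\qquad f=\overline x-\mu,\qquad e=u-f,\qquad T(r)=|Du|(B_r).$$
We know that $\|f\|_{L^2(B_1)}\le\sqrt\pi$, and we must bound $u$ on $B_{1/8}$.

**Step 1: Bounds on averages of the error.** Applying (5) to $\pm v$ gives
$$|\langle Le,v\rangle|\le\tfrac32\mathrm{TV}(v),\qquad v\in\mathcal V.\tag{21}$$
For dyadic $\delta\le1/2$, define
$$S_t=L^{1/2}\Delta_t,\qquad L_\delta=L-\sum_{t\le\delta}S_t^2.$$
The symbol of $L_\delta$ is $W(\omega)\varphi_0(\delta\omega)$ for a fixed $\varphi_0\in C_c^\infty$. In (21), take for $v$ the translates of the kernels of $L^{-1}\Delta_t$, $L^{-1/2}\Delta_t$, and $L^{-1}L_\delta$. With (9), this yields
$$\|\Delta_te\|_\infty\lesssim\frac1{tW_t},\qquad\|S_te\|_\infty\lesssim\frac1{tW_t^{1/2}},\qquad\|L_\delta e\|_\infty\lesssim\frac1\delta.\tag{22}$$

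Fix an integer $m\ge\beta+2$. For a Schwartz function $\phi$, put $N_m(\phi)=\sum_{|\gamma|\le m}\|\partial^\gamma\phi\|_1$. We have $\|\Delta_t\phi\|_1\lesssim\min(1,t^m)N_m(\phi)$, while $W_t\ge\min(1,t^\beta)$ by (8). Hence
$$|\langle e,\phi\rangle|\le\sum_t\|\Delta_te\|_\infty\|\Delta_t\phi\|_1\lesssim N_m(\phi).\tag{23}$$

We need two consequences of (23). First, let $\phi_h$ be a standard mollifier supported in $B_h$, with $r+h\le1$. Then
$$\|u-\phi_h*u\|_{L^1(B_r)}\le hT(r+h),\qquad\|\phi_h*e\|_\infty\lesssim h^{-m},\qquad\|\phi_h*f\|_{L^1(B_r)}\lesssim1.$$
It follows that
$$\|u\|_{L^1(B_r)}\lesssim hT(r+h)+h^{-m}.\tag{24}$$

Second, let $0<d\le1$, and let $\chi$ be a smooth cutoff with $|\partial^\gamma\chi|\lesssim d^{-|\gamma|}$ that equals 1 on $B(z,d/4)$. For $t\le1$, let $k_t$ be the kernel of $S_t$ or $S_t^2$. Since $W_t\le1$, the rapid decay in (9) gives
$$N_m\big((1-\chi)k_t(z-\cdot)\big)\lesssim(td)^{-m}(t/d)^{m+1}.$$
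By (23),
$$\big|S_t^j\big((1-\chi)e\big)(z)\big|\lesssim t\,d^{-2m-1},\qquad j=1,2.\tag{25}$$

**Step 2: A local bound on the total variation.** Let $3/4\le r<R\le1$ and $d=R-r$. Choose smooth cutoffs with values in $[0,1]$ and derivatives of order $j$ bounded by $O(d^{-j})$, such that

- $\rho=1$ on $B_r$, and $\rho$ is supported in $B_{r+d/4}$;
- $\chi=1$ on $B_{r+d/2}$, and $\chi$ is supported in $B_{r+3d/4}$.

Put $U=\|u\|_{L^1(B_{r+3d/4})}$. For $v=-\rho u$, the product rule gives
$$\mathrm{TV}(\widetilde x+v)-\mathrm{TV}(\widetilde x)\le-\int\rho\,|Du|+\int|\nabla\rho||u|,$$
$$\mathrm{TV}(v)\le\int\rho\,|Du|+\int|\nabla\rho||u|.$$
Inserting these bounds in (5) and using $\|\zeta\|_*\le1/2$, we obtain
$$\tfrac12T(r)\le CU/d-\langle Le,\rho u\rangle.\tag{26}$$

Let $w=\chi u$, so that $\rho u=\rho w$. With $[S_t,\rho]w=S_t(\rho w)-\rho S_tw$, we have
$$\langle Le,\rho u\rangle=\langle L_\delta e,\rho u\rangle+\sum_{t\le\delta}\int\rho\,S_te\,S_tw+\sum_{t\le\delta}\langle S_te,[S_t,\rho]w\rangle.\tag{27}$$
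The first term is $O(U/\delta)$ by (22).

For the second term, write $w=e+F$ with $F=\chi f-(1-\chi)e$. Pointwise,
$$S_te\,S_tw=(S_te)^2+S_te\,S_tF\ge-\tfrac14(S_tF)^2.$$
The symbol of $\sum_{t\le\delta}S_t^2$ is at most 1, so $\sum_{t\le\delta}\|S_t(\chi f)\|_2^2\le\pi$. On the support of $\rho$, the remaining part of $F$ is controlled by (25). The second term of (27) is therefore at least $-Cd^{-m_1}$, where $m_1=4m+2$.

For the third term, let $k_t$ be the kernel of $S_t$. Then
$$\begin{aligned}[S_t,\rho]w(z)={}&\int k_t(h)\big(\rho(z-h)-\rho(z)\big)\big(w(z-h)-w(z)\big)\,dh\\&+w(z)\int k_t(h)\big(\rho(z-h)-\rho(z)\big)\,dh.\end{aligned}$$
In the first integral we use $\|w(\cdot-h)-w\|_1\le|h|\,\mathrm{TV}(w)$. In the second, the linear term of the Taylor expansion of $\rho$ cancels because $k_t$ is even. Since $\mathrm{TV}(w)\lesssim T(R)+U/d$, we get
$$\|[S_t,\rho]w\|_1\lesssim W_t^{1/2}t^2\big(T(R)/d+U/d^2\big).$$
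Multiplying by the bound on $\|S_te\|_\infty$ in (22) cancels the factor $W_t^{1/2}$. The third term of (27) is thus $O(\delta T(R)/d+\delta U/d^2)$.

Returning to (26), we have shown that
$$T(r)\lesssim\frac\delta d\,T(R)+\Big(\frac1d+\frac1\delta+\frac\delta{d^2}\Big)U+d^{-m_1}.$$
Set $\epsilon=2^{-m_1-1}$. First choose a dyadic $\delta\in[c_1d,2c_1d]$, with $c_1$ small enough that the first term contributes at most $\epsilon T(R)/2$. Then bound $U$ by (24) with $h=c_2d$, where $c_2\le1/4$ is small enough to give another contribution of at most $\epsilon T(R)/2$. The result is
$$T(r)\le\epsilon\,T(R)+C(R-r)^{-m_1}.$$

Iterate this inequality along $r_j=1-2^{-j-2}$. The error terms form a convergent geometric series, and $\epsilon^jT(r_j)\to0$ because $\mathrm{TV}(\widetilde x)<\infty$. Hence $T(3/4)\lesssim1$. By (24) and the Poincaré–Sobolev inequality,
$$\|u\|_{L^2(B_{1/2})}+\|e\|_{L^2(B_{1/2})}\le C_1.\tag{28}$$

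**Step 3: Reduction to a local inequality.** Let $\chi$ now equal 1 on $B_{3/8}$, with support in $B_{1/2}$ and values in $[0,1]$. For $v\in\mathcal V$ supported in $B_{1/4}$, write
$$\langle Le,v\rangle=\langle L_\delta e,v\rangle+\sum_{t\le\delta}\langle S_t^2((1-\chi)e),v\rangle+\langle(L-L_\delta)(\chi e),v\rangle.$$
By (22) and (25), the first two terms are $O(\|v\|_1/\delta)$. The symbol of $L-L_\delta$ lies in $[0,W_{2\delta}]$. By (1) and (28), the last term is at most $C_1W_{2\delta}\mathrm{TV}(v)$ in absolute value.

Condition (7) allows us to fix $\delta$ with $C_1W_{2\delta}\le1/4$. We conclude that
$$|\langle Le-\zeta,v\rangle|\le\tfrac34\mathrm{TV}(v)+C\|v\|_1.\tag{29}$$

**Step 4: The uniform bound.** For $\ell\ge0$, set $u_\ell=\max(u-\ell,0)$. Let $\eta$ be a smooth cutoff supported in $B_{1/4}$ with values in $[0,1]$, and take $v=-\eta u_\ell$. Then $u+v=\min(u,\ell)+(1-\eta)u_\ell$. The coarea formula gives $|Du|=|D\min(u,\ell)|+|Du_\ell|$, so
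$$\mathrm{TV}(\widetilde x+v)-\mathrm{TV}(\widetilde x)\le-\int\eta\,|Du_\ell|+\int|\nabla\eta|\,u_\ell.$$
Combining this with (5) and (29) gives $\int\eta|Du_\ell|\lesssim\int(\eta+|\nabla\eta|)u_\ell$. By (1),
$$\|\eta u_\ell\|_2\lesssim\int(\eta+|\nabla\eta|)\,u_\ell.\tag{30}$$

For $\Lambda>0$, define
$$r_j=\frac{1+2^{-j}}8,\qquad\ell_j=\Lambda(1-2^{-j}),\qquad Y_j=\|u_{\ell_j}\|_{L^2(B_{r_j})}.$$
Apply (30) with $\ell=\ell_{j+1}$ and a cutoff equal to 1 on $B_{r_{j+1}}$, supported in $B_{r_j}$, with gradient $O(2^j)$. Since $u_{\ell_{j+1}}\le u_{\ell_j}^2/(\ell_{j+1}-\ell_j)$, we obtain
$$Y_{j+1}\le C_2\,4^j\,Y_j^2/\Lambda.$$
By (28), $Y_0\le C_1$. With $\Lambda=4C_1C_2$, induction gives $Y_j\le4^{-j}C_1$. Hence $u\le\Lambda$ almost everywhere on $B_{1/8}$.

The same argument applies to $(-\widetilde x,-\overline x,-\zeta,-\mu)$ and gives $u\ge-\Lambda$. This proves (20). □

## References

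[1] M. Savanier, E. Chouzenoux, J.-C. Pesquet, and C. Riddell, "Unmatched preconditioning of the proximal gradient algorithm", *IEEE Signal Process. Lett.*, vol. 29, 2022.

[2] L. I. Rudin, S. Osher, and E. Fatemi, "Nonlinear total variation based noise removal algorithms", *Physica D*, vol. 60, pp. 259–268, 1992.

[3] E. Y. Sidky and X. Pan, "Image reconstruction in circular cone-beam computed tomography by constrained, total-variation minimization", *Phys. Med. Biol.*, vol. 53, pp. 4777–4807, 2008.

[4] D. Lalush and B. Tsui, "Improving the convergence of iterative filtered backprojection algorithms", *Med. Phys.*, vol. 21, pp. 1283–1286, 1994.

[5] O. V. Lepski, E. Mammen, and V. G. Spokoiny, "Optimal spatial adaptation to inhomogeneous smoothness: an approach based on kernel estimates with variable bandwidth selectors", *Ann. Statist.*, vol. 25, pp. 929–947, 1997.

[6] L. Cavalier, "On the problem of local adaptive estimation in tomography", *Bernoulli*, vol. 7, pp. 63–78, 2001.

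[7] D. L. Donoho, "Nonlinear solution of linear inverse problems by wavelet-vaguelette decomposition", *Appl. Comput. Harmon. Anal.*, vol. 2, pp. 101–126, 1995.

[8] M. del Álamo and A. Munk, "Total variation multiscale estimators for linear inverse problems", *Inf. Inference*, vol. 9, 2020. Theorem numbers refer to arXiv:1905.08515.

[9] M. Burger, T. Helin, and H. Kekkonen, "Large noise in variational regularization", arXiv:1602.00520, 2016.

[10] P. Miller and T. Hohage, "Convergence rates for oversmoothing Banach space regularization", arXiv:2203.02339, 2022.

[11] L. Ambrosio, N. Fusco, and D. Pallara, *Functions of Bounded Variation and Free Discontinuity Problems*, Oxford University Press, 2000.

[12] F. Natterer, *The Mathematics of Computerized Tomography*, Teubner and Wiley, 1986.

[13] Y. Meyer, *Oscillating Patterns in Image Processing and Nonlinear Evolution Equations*, American Mathematical Society, 2001.

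[14] P. L. Combettes and V. R. Wajs, "Signal recovery by proximal forward-backward splitting", *Multiscale Model. Simul.*, vol. 4, no. 4, 2005.

[15] E. J. Candès and D. L. Donoho, "Recovering edges in ill-posed inverse problems: optimality of curvelet frames", *Ann. Statist.*, vol. 30, pp. 784–842, 2002.

[16] J.-C. Hütter and P. Rigollet, "Optimal rates for total variation denoising", in *Proc. COLT*, 2016.

[17] T. Zhang, "Elementwise error, risk, and level-set geometry for two-dimensional total variation denoising", arXiv:2611.40270, 2026.

[18] J. A. Iglesias, G. Mercier, and O. Scherzer, "A note on convergence of solutions of total variation regularized linear inverse problems", *Inverse Problems*, vol. 34, 055011, 2018.

[19] K. Bredies, J. A. Iglesias, and G. Mercier, "Boundedness and unboundedness in total variation regularization", *Appl. Math. Optim.*, vol. 88, 2023.

[20] E. Giusti, *Direct Methods in the Calculus of Variations*, World Scientific, 2003.

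[21] T. Tirer and R. Giryes, "Back-projection based fidelity term for ill-posed linear inverse problems", *IEEE Trans. Image Process.*, vol. 29, pp. 6164–6179, 2020.

[22] R. Pathak and C. Ma, "On the design-dependent suboptimality of the Lasso", arXiv:2402.00382, 2024.
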